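\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\mue}{\mu_{e\text{-}}}
\newcommand{\eps}{\varepsilon}

\title{On the minimum number of frames needed to measure conversion gain with nondestructive readout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to absolute constant factors, how many frames are needed to measure the conversion gain of a pixel that can be read without being reset. The model is a linear pixel with Poisson charge and independent Gaussian read noise, free of dark current and quantization, whose gain, noise and signal are known beforehand to within a factor of two. For read noise $\sigma\geq1$ electrons, largest usable mean signal $\mu\geq1$ electrons, and relative root mean square error $\eps$ with $\sigma e^{-\mu}\leq\eps\leq1/10$, the minimum is of order
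\[
\sigma^2\log\Bigl(1+\frac{\mu+\sigma^2}{\mu\sigma^2\eps^2}\Bigr)+\frac{\sigma^2}{\mu^2\eps^2}.
\]
This improves on the optimal sample sizes of two-sample photon transfer by a factor of order at least $1+\sigma^2/\mu$. The lower bound holds for every estimator and every adaptive sequence of resets, exposures and reads. The upper bound is attained by a schedule that ignores the data and cancels reset noise. The main step is a justification of the Gaussian model of shot noise: for any adaptive experiment with $N$ reads of noise $\sigma$ electrons, the relative entropy between the exact and the Gaussian laws of the data is at most $N/(4\sigma^2)$.
\end{abstract}

\section{Introduction}

The Photon Transfer ({\sc pt}) method finds the conversion gain $g$ of an image sensor, in electrons per digital number ($e\text{-}/\mathrm{DN}$), by comparing the mean and the variance that light adds to the output \cite{janesick2007}. When the pixels differ, each must be measured from its own time series and the number of frames becomes the main cost. When they are also nonlinear, the measurement must be made at low signal \cite{janesick2006}, where dark noise hides the shot noise.

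Building on \cite{beecken,hendrickson2021}, Hendrickson, Haefner \& Preece \cite{source} quantified this cost. Let $\zeta$ be the ratio of the dark variance to the illuminated variance. Their optimal pair of illuminated and dark sample sizes for a relative uncertainty $\eps$ (their $\mathsf{acv}_0$) has the sum
\begin{equation}
\label{eq:NPT}
N^{\mathrm{PT}}=\frac{2(1+\zeta)^2}{\eps^2(1-\zeta)^2}+2 .
\end{equation}
This is never below $2/\eps^2$, and it grows like $(1-\zeta)^{-2}$ as the illumination falls. The optimization behind (\ref{eq:NPT}) concerns one estimator and one kind of experiment, in which each exposure is read once.

Many active pixel sensors and all Skipper devices can read the same charge repeatedly \cite{fowler,tiffenberg}, and this ability is already used to measure gain. Rodrigues \emph{et al.} \cite{rodrigues} average enough reads to count electrons, while Brandt \cite{brandt} estimates the gain from reads taken as the charge accumulates. For the exact Poisson--Gaussian model with one read per exposure there are histogram and likelihood estimators \cite{starkey,nakamoto,pchem}, and Cram\'er--Rao bounds have been computed numerically for given designs \cite{pchem}. To our knowledge, no earlier work bounds what all possible readout schedules can achieve.

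Our goal is to find how far (\ref{eq:NPT}) can be reduced when the schedule and the estimator are both free but the limit on the signal is kept. For independent Gaussian read noise, Theorem \ref{thm:main} answers this up to absolute constants, in the parameter range stated in the abstract. It is easy to see that averaging reads helps. The difficulty is to rule out anything better, since an experimenter may add charge between reads, linger on a surprising value, or abandon an uninformative one. We deal with all such strategies at once in Theorem \ref{thm:gauss}. Its starting point is the exponential square series by which \cite{source} represents the Poisson--Gaussian density. That series has only real zeros, and no sequence of exposures and reads destroys this property.

Section \ref{sec:model} describes the model and the experiments allowed. Section \ref{sec:validity} bounds the error of the Gaussian approximation, and Section \ref{sec:gaussian} bounds the information about $g$ within that approximation. Section \ref{sec:optimal} states the optimal number of frames for the exact model, and Section \ref{sec:doe} designs an experiment that attains it. The proofs are collected in Section \ref{sec:proofs}.

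\section{Sensor noise model}
\label{sec:model}

A pixel holds $K$ electrons, initially zero, and admits three operations. A \emph{reset} returns $K$ to zero. An \emph{exposure} of duration $t\geq0$ adds an independent Poisson variable $\mathcal P(\mue t)$ to $K$. A \emph{read} leaves $K$ unchanged and returns
\begin{equation}
\label{eq:read}
X=b+K/g+\sigma_D\,\xi ,
\end{equation}
where $\xi\sim\mathcal N(0,1)$ is drawn afresh for each read. The offset $b$ is constant between resets, but may take a new and arbitrary value at each reset. We scale time so that the longest usable exposure is one. Thus $\mue$ is the largest mean signal at which the measurement may be made. Every read costs one frame, and the other operations are free.

\begin{definition}[Protocol]
\label{def:protocol}
Before each read, a protocol chooses whether to reset and then how long to expose, keeping the total exposure since the last reset at most one. It also chooses when to stop, and it then reports an estimate $G$. All choices are measurable functions of the earlier reads and of an independent random seed. An $N$-read protocol is one that always makes exactly $N$ reads.
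\end{definition}

The experiment of \cite{source} resets before every read and uses $t\in\{0,1\}$. Fowler, Skipper and up-the-ramp sampling are also protocols. Note that all of the dark noise in (\ref{eq:read}) is independent from read to read. We neglect dark current, readout glow, low-frequency noise and quantization.

We call the above the \emph{exact model}. In the \emph{Gaussian model}, an exposure adds $\mathcal N(\mue t,\mue t)$ electrons instead. For a given protocol, $\mathbb P$ and $\mathbb Q$ denote the joint laws of the seed and the reads in these two models. We write $\KL$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information, both with natural logarithms. The letters $c$ and $C$ stand for positive absolute constants that may change from line to line. Table \ref{tab:symbols} lists the remaining symbols.

\begin{table}[htb]
\centering
\caption{Symbols for a given pixel (left) and for the nominal signal $\mu$ and noise $\sigma$ of Section \ref{sec:optimal} (right).}
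\label{tab:symbols}
\begin{tabular}{cc|cc}
\hline
symbol & formula & symbol & formula\\
\hline
$a$ & $1/g$ & $\zeta_0$ & $\sigma^2/(\mu+\sigma^2)$\\
$\mu_P,\ \sigma_P^2$ & $a\mue,\ a^2\mue$ & $h$ & $\sigma^2(1-\zeta_0)=\mu\sigma^2/(\mu+\sigma^2)$\\
$\sigma_{\mathscr D}$ & $g\sigma_D$ & $x$ & $1/(h\eps^2)$\\
$\zeta$ & $\sigma_D^2/(\sigma_P^2+\sigma_D^2)$ & & \\
\hline
\end{tabular}
\end{table}

\section{Validity of the Gaussian model under repeated reading}
\label{sec:validity}

\subsection{Historical developments}

In \cite{source} the Gaussian model is adopted when $\mue>30\,e\text{-}$ and $\sigma_{\mathscr D}>1\,e\text{-}$, because a single read is then nearly normal. That argument does not extend to general protocols. Averaging lowers the effective noise, the charge added between two reads may be a fraction of an electron on average, and the reads are dependent. The passage from Poisson to Gaussian experiments has been studied for regularly sampled processes \cite{duval}, but here the sampling is noisy and depends on the data.

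We use three existing tools. Laguerre showed that multiplying the $k$th coefficient of a real-rooted polynomial by $q^{k^2}$, $0<q\leq1$, keeps its zeros real (see \cite{craven}). A real-rooted generating polynomial belongs to a sum of independent Bernoulli variables (see \cite{pitman}). Finally, following a posterior law while a Gaussian observation is gradually sharpened is the method of stochastic localization \cite{eldan}, which Eldan, Mikulincer \& Zhai \cite{emz} applied to entropic central limit theorems.

\subsection{Further developments}

Let $\mathcal B$ be the class of laws on $\mathbb N_0$ whose generating function is a locally uniform limit, on $\mathbb C$, of polynomials with nonnegative coefficients and no nonreal zeros. After one exposure and one read, the posterior generating function of $K$ is proportional to $\sum_k q^{k^2}r^kz^k/k!$ for some $q\in(0,1)$ and $r>0$. This is the square series of \cite{source}. The first lemma collects the classical facts which show that this posterior, and every later one, lies in $\mathcal B$.

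\begin{lemma}
\label{lem:class}
The class $\mathcal B$ contains the Poisson laws and is closed under convolution. If $\nu\in\mathcal B$, $y\in\mathbb R$ and $u>0$, then the law proportional to $\nu(k)e^{yk-uk^2/2}$ is in $\mathcal B$. The second and third cumulants of any law in $\mathcal B$ satisfy $|\kappa_3|\leq\kappa_2$.
\end{lemma}

For a normal variable, the information gained in a read is half the logarithm of the factor by which the variance falls. The cumulant inequality makes one direction of this identity nearly true throughout $\mathcal B$.

\begin{lemma}
\label{lem:defect}
Let $K$ have a law in $\mathcal B$ with variance $V>0$. Let $X=aK+\sigma_D\xi$ and $V_X=\Var(K\,|\,X)$. Then $\log V_X$ is integrable and
\begin{equation}
\tfrac12\,\E\log(V/V_X)\leq I(K;X)+\frac{1}{4\sigma_{\mathscr D}^2}.
\end{equation}
\end{lemma}

The error term does not depend on the law of $K$. It can therefore be summed over the reads of any protocol.

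\begin{theorem}
\label{thm:gauss}
Let $g,\mue,\sigma_D>0$ and let the offset be zero. For every $N$-read protocol,
\begin{equation}
\KL(\mathbb P\,\|\,\mathbb Q)\leq\frac{N}{4\sigma_{\mathscr D}^2}.
\end{equation}
\end{theorem}

By Pinsker's inequality, every probability computed in the Gaussian model is correct to within $\sqrt{N/8}/\sigma_{\mathscr D}$, however small the signal. The scale $N\approx\sigma_{\mathscr D}^2$ cannot be enlarged. If a full exposure with $\mue\geq1$ is read $M\sigma_{\mathscr D}^2$ times, the average lies within $3/\sqrt M$ electrons of an integer with probability above $0.99$ under $\mathbb P$, but with probability $\mathcal O(M^{-1/2})$ under $\mathbb Q$.

\section{Gain estimation in the Gaussian model}
\label{sec:gaussian}

\subsection{Historical developments}

In the Gaussian model $g=\mu_P/\sigma_P^2$, so at fixed $\mu_P$ the task is to estimate the variance rate of a Brownian motion observed in noise. For equally spaced reads of a single ramp, this is the problem treated by Gloter \& Jacod \cite{gloter}. We need a bound that allows resets and data-dependent sampling.

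\subsection{Further developments}

\begin{lemma}
\label{lem:gaussinfo}
Consider two pixels in the Gaussian model with zero offset and the same $\mu_P$ and $\sigma_D$. Suppose that $\sigma_P^2$ for the first is $r\geq1$ times that for the second, and let $\zeta$ be the variance ratio of the first. For every $N$-read protocol, their laws $\mathbb Q$ and $\mathbb Q'$ satisfy
\begin{equation}
\KL(\mathbb Q\,\|\,\mathbb Q')\leq\tfrac14N(1-\zeta^2)(r-1)^2 .
\end{equation}
\end{lemma}

\begin{proposition}
\label{prop:fisher}
In the Gaussian model, let $\mathcal I$ be the Fisher information about $\log g$ in an $N$-read protocol when $\mu_P$, $\sigma_D$ and the offsets are known. Then:
\begin{enumerate}
\item[(i)] $\mathcal I\leq N(1-\zeta^2)/2$.
\item[(ii)] If the schedule is fixed in advance, then $\mathcal I\leq N(1-\zeta)/(8\zeta)$. Equality holds when $k=\zeta/(1-\zeta)$ is an integer and the schedule consists of full exposures that are each read $k$ times.
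\end{enumerate}
\end{proposition}

The Cram\'er--Rao frame counts corresponding to (i) and (ii) are $2/(\eps^2(1-\zeta^2))$ and $8\zeta/(\eps^2(1-\zeta))$. The first reduces to $2/\eps^2$ in the shot noise limit. At low illumination both have one power of $(1-\zeta)^{-1}$ fewer than (\ref{eq:NPT}).

The second count is nearly reached without knowing $\sigma_D$. Suppose that the offset is constant, and read each of $n$ full exposures $k=\zeta/(1-\zeta)\geq2$ times. Let $\hat P$ be the sample variance of the $n$ averages, minus $1/k$ times the pooled variance within exposures. The two terms are independent multiples of chi-square variables, so $\E\hat P=\sigma_P^2$ and
\begin{equation}
\frac{\Var\hat P}{\sigma_P^4}=\frac{8}{n-1}+\frac{2}{n(k-1)} .
\end{equation}
For example, a signal of $32\,e\text{-}$ with the $13.85\,e\text{-}$ noise level reported in \cite{source} gives $\zeta\approx6/7$. At $\zeta=6/7$, a $5\%$ uncertainty in $\hat P$ takes $6\times3361=20\,166$ frames. Formula (\ref{eq:NPT}), which controls the same quantity, asks for $135\,202$.

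\section{Optimal number of frames in the exact model}
\label{sec:optimal}

An experiment is designed from rough values of the parameters. We rescale $\mathrm{DN}$ so that the nominal gain is one, and we let $\mu$ and $\sigma$ be the nominal signal and read noise.

\begin{definition}[Optimal number of frames]
Let $\Theta$ be the set of pixels with arbitrary offsets and
\begin{equation}
\tfrac12\leq g\leq2,\qquad \tfrac12\mu\leq\mue\leq2\mu,\qquad \tfrac12\sigma\leq\sigma_D\leq2\sigma .
\end{equation}
A protocol has uncertainty $\eps$ if $\E(G/g-1)^2\leq\eps^2$ for every pixel in $\Theta$ under the exact model. Its cost is the supremum over $\Theta$ of the expected number of reads. We denote by $N^{\mathrm{opt}}$ the infimum of the costs of protocols with uncertainty $\eps$.
\end{definition}

\begin{theorem}
\label{thm:main}
There are absolute constants $c,C>0$ such that, whenever $\mu\geq1$, $\sigma\geq1$ and $\sigma e^{-\mu}\leq\eps\leq1/10$,
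\begin{equation}
\label{eq:main}
cN^\ast\leq N^{\mathrm{opt}}\leq CN^\ast,\qquad
N^\ast=\sigma^2\log\Bigl(1+\frac{1}{\sigma^2(1-\zeta_0)\eps^2}\Bigr)+\frac{\sigma^2}{\mu^2\eps^2}.
\end{equation}
The lower bound holds even if the offsets are known to be zero and $\sigma_D$ is known to equal $\sigma$. The upper bound is attained with a fixed number of reads, on a schedule that depends only on $\mu$, $\sigma$, $\eps$ and the seed.
\end{theorem}

The condition $\eps\geq\sigma e^{-\mu}$ is used only for the second term of the lower bound. It prevents a protocol from waiting for a rare charge far above the mean. For $\mu\geq30$ it holds whenever $\sigma/\eps\leq10^{13}$.

Write $h=\sigma^2(1-\zeta_0)$ and note that $\frac12\leq h\leq\mu$. It follows that $N^\ast\leq2/((1-\zeta_0)\eps^2)$, so the saving over (\ref{eq:NPT}) is always of order at least $(1-\zeta_0)^{-1}=1+\sigma^2/\mu$. Formula (\ref{eq:main}) has three regimes.
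\begin{enumerate}
\item[(i)] For $\eps\geq h^{-1/2}$ the order is $1/((1-\zeta_0)\eps^2)$. Averaging reads before applying {\sc pt} removes one power of $(1-\zeta_0)^{-1}$, and no protocol or estimator removes the other.
\item[(ii)] For $1/\mu\leq\eps\leq h^{-1/2}$ the order is $\sigma^2\log(1+1/(h\eps^2))$. Single electrons can now be resolved within the budget, and the cost grows only logarithmically with $1/\eps$. It can be smaller than $2/\eps^2$ by an arbitrarily large factor.
\item[(iii)] For $\eps<1/\mu$ the term $\sigma^2/(\mu\eps)^2$ must also be kept. It is the cost of measuring the output for a known charge of $\mu$ electrons to relative uncertainty $\eps$.
\end{enumerate}
The signal, noise and uncertainty in the experiment of \cite{source} give $h\eps^2\approx0.3$, near the boundary between (i) and (ii).

\section{Design of experiment}
\label{sec:doe}

We now construct the protocol for the upper bound. Throughout, $\mu,\sigma\geq1$ and the pixel lies in $\Theta$. It is convenient to estimate $a=1/g\in[\frac12,2]$.

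\subsection{Charge packets}

Fix $T>0$ and $s>0$, and put $m=\lceil T\rceil$ and $k=\lceil8m\sigma^2/s^2\rceil$. Given $t\in[0,T]$, perform the following Fowler cycle \cite{fowler} $m$ times: reset, read $k$ times, expose for $t/m$, read $k$ times, and subtract the first average from the second. The offsets cancel, and the sum of the $m$ differences is
\begin{equation}
\label{eq:packet}
W=aK+\eta,\qquad K\sim\mathcal P(\mue t).
\end{equation}
Here $\eta$ is an independent centered normal variable, whose variance $2m\sigma_D^2/k\leq s^2$ does not depend on $t$. We call $W$ a \emph{packet} of duration $t$. It costs $2mk$ reads and respects the exposure limit even when $t>1$.

\subsection{Coarse estimate}

The first step applies the two-sample estimator of \cite{source} to packets whose read noise is no larger than the nominal shot noise.

\begin{lemma}
\label{lem:coarse}
For $0<w\leq1$ there is a fixed schedule of at most $C/((1-\zeta_0)w^2)$ reads that yields an estimate $A\in[\frac12,2]$ with $\E(A-a)^2\leq w^2/16$.
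\end{lemma}

\subsection{Refinement}

Low-noise packets lie near the lattice $a\mathbb Z$. We look for the spacing by maximizing a sum of cosines, which is Kendall's quantogram \cite{kendall}. Hendrickson \& Haefner \cite{vpm} likewise locate the gain at a peak of the characteristic function. Drawing the durations at random lets the same packets reject every wrong spacing in a wide interval. Random multiples are used for this purpose in phase estimation \cite{svore}.

\begin{lemma}
\label{lem:refine}
Let $0<\delta\leq w\leq1/16$ and $0<p\leq1/2$. There is a procedure $\mathrm{Refine}(w,\delta,p)$ that turns any $A\in[\frac12,2]$ into some $A'\in[\frac12,2]$ with $|A'-A|\leq w$. If $|A-a|\leq w$, then $\Prob(|A'-a|>\delta)\leq p$. Its schedule depends neither on $A$ nor on the data, and it uses a fixed number of reads, at most
\begin{equation}
C\sigma^2\Bigl(1+\frac1{\mu\delta}\Bigr)^2\log\frac{w}{\delta p}.
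\end{equation}
\end{lemma}

\subsection{The complete procedure}
\label{subsec:procedure}

Set $w=1/(32\sqrt h)$, $\delta_j=2^j\eps/20$ and $R=w/\delta_0$. If $R\leq1$, apply Lemma \ref{lem:coarse} with $\delta_0$ in place of $w$ and report $G=1/A$. Otherwise, let $J$ be the least $j\geq0$ with $\delta_j\geq1/(64\mu)$ and proceed as follows, using fresh data at each step.
\begin{enumerate}
\item Let $L$ be the least odd integer with $L\geq3$ and $2^L\geq R^2$. Apply Lemma \ref{lem:coarse} $L$ times with the value $w$, and take the median.
\item Apply $\mathrm{Refine}(w,\delta_J,1/(2R^2))$.
\item For $j=J-1,\dots,0$, apply $\mathrm{Refine}(\delta_{j+1},\delta_j,8^{-j-1})$.
\item Report the reciprocal $G$ of the final estimate.
\end{enumerate}
Making the cheaper stages of step 3 more reliable is also a device from phase estimation \cite{higgins}. Since the schedule ignores the data, one sequence of frames serves every pixel of an array that lies in $\Theta$.

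\section{Conclusions}

For a linear pixel with independent Gaussian read noise, nondestructive readout reduces the frame count (\ref{eq:NPT}) to the order (\ref{eq:main}). In the range covered by Theorem \ref{thm:main}, feedback, more elaborate ramps and better estimators can improve on this only by a constant factor. The lower bound rests on the fact that each read adds at most $1/(4\sigma_{\mathscr D}^2)$ to the bound on the relative entropy between Poisson and Gaussian shot noise.

Two limitations remain. We have not determined the best constants in Theorem \ref{thm:main}, and those in the refinement step are large, so Section \ref{subsec:procedure} would need tuning for laboratory use. In addition, glow and low-frequency noise limit the benefit of averaging in real devices \cite{bottom}. Our construction for regimes (ii) and (iii) therefore applies only to sensors that can average down to well below one electron.

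\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lem:class}]
The Poisson generating function is the limit of $e^{-\lambda}(1+\lambda z/n)^n$, and convolution multiplies generating functions.

Let $f\neq0$ be a polynomial with nonnegative coefficients and no nonreal zeros, and let $\alpha>0$. For $\Im z>0$ the number $f'(z)/f(z)+\alpha/z$ has negative imaginary part. Hence $f+zf'/\alpha$ has no nonreal zeros. We may thus multiply the $k$th coefficient by $1+k/\alpha$, and by rescaling $z$ we may multiply it by $e^{yk}$ for any real $y$. With $\alpha=\sqrt{n/u}$,
\[
\bigl[(1+k/\alpha)e^{-k/\alpha}\bigr]^n\to e^{-uk^2/2}\qquad(n\to\infty).
\]
By continuity of the zeros, the multipliers $e^{yk-uk^2/2}$ preserve real-rootedness. They are bounded in $k$, so by Cauchy's estimates they also preserve locally uniform convergence. This proves the closure property.

Finally, $f/f(1)$ is a product of factors $1-p_i+p_iz$ with $p_i\in(0,1]$. For its law,
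\[
|\kappa_3|=\Bigl|\sum_i p_i(1-p_i)(1-2p_i)\Bigr|\leq\sum_i p_i(1-p_i)=\kappa_2 .
\]
The inequality passes to limits because all derivatives at $z=1$ converge.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:defect}]
Let $\nu$ be the law of $K$. Put $U=1/\sigma_{\mathscr D}^2$ and $Y_u=uK+B_u$, where $B$ is an independent standard Brownian motion. The pair $(K,aY_U/U)$ has the law of $(K,X)$. Given the path of $Y$ up to time $u$, the law of $K$ is proportional to $\nu(k)\exp(kY_u-uk^2/2)$. This law lies in $\mathcal B$ and has the same support as $\nu$. Its cumulants are $\kappa_j(u)=\partial_y^j\Lambda(u,Y_u)$, where
\[
\Lambda(u,y)=\log\sum_k\nu(k)e^{yk-uk^2/2}.
\]
In particular $\kappa_2(u)>0$ and $|\kappa_3(u)|\leq\kappa_2(u)$.

The function $\Lambda$ is smooth for $u\geq0$ because the generating function of $\nu$ is entire. It satisfies $\partial_u\Lambda=-\frac12(\partial_y^2\Lambda+(\partial_y\Lambda)^2)$, and two differentiations give $\partial_u\partial_y^2\Lambda=-\frac12\kappa_4-\kappa_2^2-\kappa_1\kappa_3$. By the innovations theorem \cite{liptser}, $\beta_u=Y_u-\int_0^u\kappa_1(v)\,\mathrm dv$ is a Brownian motion in the filtration of $Y$. It\^o's formula now yields
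\[
\mathrm d\kappa_2=-\kappa_2^2\,\mathrm du+\kappa_3\,\mathrm d\beta,\qquad
\mathrm d\log\kappa_2=-\Bigl(\kappa_2+\frac{\kappa_3^2}{2\kappa_2^2}\Bigr)\mathrm du+\frac{\kappa_3}{\kappa_2}\,\mathrm d\beta .
\]
The last integrand is bounded by one, and $\E\kappa_2(u)\leq V$. Therefore $\log\kappa_2(U)$ is integrable and
\[
\E\log\frac{V}{\kappa_2(U)}\leq\int_0^U\E\kappa_2(u)\,\mathrm du+\frac U2 .
\]
For any $K$ of finite variance, $I(K;Y_U)=\frac12\int_0^U\E\Var(K\,|\,Y_u)\,\mathrm du$ \cite{gsv}. Dividing the last display by two completes the proof.
\end{proof}

The next two proofs share an identity. For a law $\nu$ with mean $m$ and variance $V>0$, and a normal law $\gamma=\mathcal N(m',V')$ with $V'>0$, define
\begin{equation}
\label{eq:Psi}
\Psi(\nu,\gamma)=\KL\bigl(\mathcal N(m,V)\,\|\,\gamma\bigr)=\frac{(m-m')^2}{2V'}+\frac12\psi\Bigl(\frac V{V'}\Bigr),\qquad \psi(\rho)=\rho-1-\log\rho .
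\end{equation}

\begin{lemma}
\label{lem:identity}
Let $S\sim\nu$ and $X=S+\sigma_D\xi$. Let $f$ be the density of $X$, let $\nu_X$ be the posterior law of $S$, and let $V_X$ be its variance. Let $q$ and $\gamma_X$ be the density and the posterior obtained with the prior $\gamma$ in place of $\nu$. If $\log V_X$ is integrable, then
\begin{equation}
\KL(f\,\|\,q)+\E\Psi(\nu_X,\gamma_X)=\Psi(\nu,\gamma)+\tfrac12\E\log(V/V_X)-I(S;X),
\end{equation}
where all expectations are taken with $S\sim\nu$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:identity}]
Let $\phi$ be the density of the noise, and identify normal laws with their densities. Bayes' formula reads $\gamma(S)\phi(X-S)=q(X)\gamma_X(S)$, so
\[
\KL(f\,\|\,q)+I(S;X)=\E\log\frac{\phi(X-S)}{q(X)}=\E\log\gamma_X(S)-\E\log\gamma(S).
\]
The logarithm of a normal density is quadratic, so its expectation depends only on two moments. This gives
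\[
-\E\log\gamma(S)=\Psi(\nu,\gamma)+\tfrac12\log(2\pi eV),\qquad
-\E\log\gamma_X(S)=\E\Psi(\nu_X,\gamma_X)+\tfrac12\E\log(2\pi eV_X).
\]
Substitution proves the identity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
The seed and the first $j-1$ reads determine every reset and exposure before read $j$. Given this history, let $\nu_j$ and $\gamma_j$ be the conditional laws of the signal $aK$ at read $j$ in the exact and Gaussian models. They are computed recursively. A reset gives the point mass at zero, an exposure is a convolution, and a read multiplies by a Gaussian likelihood. Hence $\gamma_j$ is normal, and by Lemma \ref{lem:class} the conditional law of $K$ in the exact model lies in $\mathcal B$.

Let $\Psi_j^-=\Psi(\nu_j,\gamma_j)$, and let $\Psi_j^+$ be the same quantity after both laws have been updated by read $j$. Let $D_j$ be the relative entropy between the two conditional laws of that read. If there has been no exposure since the last reset, then $\nu_j$ and $\gamma_j$ are both the point mass at zero. In that case $D_j=0$, and we set $\Psi_j^\pm=0$. Otherwise both laws have positive variance, and Lemmas \ref{lem:defect} and \ref{lem:identity} apply conditionally on the history. In either case, with expectations under $\mathbb P$,
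\begin{equation}
\label{eq:step}
\E D_j+\E\Psi_j^+\leq\E\Psi_j^-+\frac1{4\sigma_{\mathscr D}^2}.
\end{equation}

We claim that $\Psi_j^-\leq\Psi_{j-1}^+$, where $\Psi_0^+=0$. If the exposure before read $j$ starts from the point mass at zero, then $\nu_j$ and $\gamma_j$ have equal means and variances, so $\Psi_j^-=0$. Otherwise an exposure of duration $t$ convolves both normal laws in (\ref{eq:Psi}) with $\mathcal N(\mu_Pt,\sigma_P^2t)$. This cannot increase their relative entropy, which proves the claim.

By induction all terms in (\ref{eq:step}) are finite. Summing over $j$ and using $\Psi_N^+\geq0$ gives $\sum_j\E D_j\leq N/(4\sigma_{\mathscr D}^2)$. By the chain rule the left side is $\KL(\mathbb P\,\|\,\mathbb Q)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gaussinfo}]
We repeat the preceding argument with the conditional laws $\mathcal N(m,V)$ and $\mathcal N(m',V')$ of the signal under $\mathbb Q$ and $\mathbb Q'$. Reads of an unexposed pixel again contribute nothing. Put $\rho=V/V'$ and $\Phi=(m-m')^2/(2V')$, with $\Phi=0$ for an unexposed pixel.

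The first positive exposure after a reset gives $\Phi=0$ and $\rho=r$. A later exposure leaves $m-m'$ unchanged and increases $V'$, so it does not increase $\Phi$. It replaces $\rho$ by a weighted average of $\rho$ and $r$. A read replaces $V$ by $V\sigma_D^2/(V+\sigma_D^2)$, and likewise for $V'$, so the new ratio $\rho^+$ satisfies
\[
\rho^+-1=(\rho-1)\frac{\sigma_D^2}{V+\sigma_D^2}.
\]
Thus $\rho$ stays in $[1,r]$. Reads only decrease $V$, so the exposure limit implies that $V$ is at most the value of $\sigma_P^2$ for the first pixel. Hence $\rho^+-1\geq\zeta(\rho-1)$. Since $0\leq\psi'(v)\leq v-1$ for $v\geq1$,
\[
\psi(\rho)-\psi(\rho^+)\leq\tfrac12\bigl[(\rho-1)^2-(\rho^+-1)^2\bigr]\leq\tfrac12(1-\zeta^2)(r-1)^2 .
\]
For a normal prior, the last two terms in Lemma \ref{lem:identity} cancel. With expectations under $\mathbb Q$ we obtain
\[
\E D_j+\E\Phi_j^+\leq\E\Phi_{j-1}^++\tfrac14(1-\zeta^2)(r-1)^2,
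\]
and the result follows by summation.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fisher}]
At fixed $\mu_P$, the information about $\log g$ equals that about $\log\sigma_P^2$. Let $\ell_r$ be the likelihood ratio of variance $r\sigma_P^2$ to variance $\sigma_P^2$. It is smooth in $r$ for each realization of the data. The relative entropy in Lemma \ref{lem:gaussinfo} is the expectation, at $r=1$, of the nonnegative quantity $\ell_r\log\ell_r-\ell_r+1$. After division by $(r-1)^2$, this quantity tends to half the squared score as $r\to1^+$. Fatou's lemma gives $\mathcal I/2\leq N(1-\zeta^2)/4$, which is (i).

For a fixed schedule the reads are jointly normal. Their mean does not depend on $\sigma_P^2$, and their covariance is $\sigma_D^2\mathrm{Id}+\sigma_P^2\Gamma$, where $\Gamma$ is positive semidefinite with diagonal entries at most one. If $\lambda_i$ are the eigenvalues of $\sigma_P^2\Gamma/\sigma_D^2$, then
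\[
\mathcal I=\frac12\sum_i\Bigl(\frac{\lambda_i}{1+\lambda_i}\Bigr)^2\leq\frac18\sum_i\lambda_i\leq\frac{N(1-\zeta)}{8\zeta}.
\]
For the schedule in (ii), every diagonal entry of $\Gamma$ is one and every $\lambda_i$ is zero or one. Both inequalities are then equalities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, lower bound]
Take a protocol with uncertainty $\eps$ and finite cost $\bar N$, and put $N=\lfloor12\bar N\rfloor$. Turn it into an $N$-read protocol by padding it with unused reads if it stops early, and by reporting $G=1$ if it asks for more than $N$ reads. By Markov's inequality, applied twice, the event
\[
F_a=\{|aG-1|\leq2\eps\}
\]
has probability at least $1-\frac14-\frac1{12}=\frac23$ for every pixel in $\Theta$ with gain $1/a$. Since $\eps\leq1/10$, we have $1+6\eps>(1+2\eps)/(1-2\eps)$. Hence $F_a$ and $F_{a'}$ are disjoint when $a'/a\geq1+6\eps$. All pixels below have zero offset and $\sigma_D=\sigma$. It suffices to bound $N$ from below by a constant times each term of $N^\ast$.

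\emph{The first term.} Put $n=N/\sigma^2$ and $x=1/(h\eps^2)$. Let $M\geq2$ be an integer such that either $M=2$ or $12\eps M\leq1$. For $0\leq i<M$ let $a_i=(1+6\eps)^i$. By induction, $a_i\leq2$ and $a_i-1\leq12\eps i$. The pixel with $g=1/a_i$ and $\mue=\mu/a_i$ lies in $\Theta$, and it has $\mu_P=\mu$ and $\sigma_P^2=a_i\mu$. Let $\mathbb P_i$ and $\mathbb Q_i$ be its laws and $\zeta_i$ its variance ratio. Then $1-\zeta_i^2\leq2(1-\zeta_i)\leq4(1-\zeta_0)$. Theorem \ref{thm:gauss} and Lemma \ref{lem:gaussinfo} give
\begin{equation}
\label{eq:twoKL}
\KL(\mathbb P_i\,\|\,\mathbb Q_i)\leq n,\qquad
\KL(\mathbb Q_i\,\|\,\mathbb Q_0)\leq N(1-\zeta_0)(12\eps M)^2=144M^2\frac nx .
\end{equation}
The events $F_{a_i}$ are disjoint, so $\mathbb Q_0(F_{a_i})\leq1/M$ for some $i$. For this $i$, Pinsker's inequality yields
\begin{equation}
\label{eq:Qsmall}
\mathbb Q_i(F_{a_i})\leq\frac1M+9M\sqrt{n/x}.
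\end{equation}

Taking $M=2$ and applying Pinsker's inequality again, we find $\frac23\leq\frac12+18\sqrt{n/x}+\sqrt{n/2}$. Thus $n\geq c\min(1,x)$. This proves $n\geq c\log(1+x)$ for $x$ below any fixed absolute constant $x_0$.

For $x\geq x_0$ take $M=\lfloor x^{1/4}\rfloor$. Because $h\geq\frac12$, we have $\eps\leq\sqrt{2/x}$, so $12\eps M\leq1$ when $x_0$ is large. We may assume that $n\leq\log x$. Then (\ref{eq:Qsmall}) is at most $x^{-1/4}(2+9\sqrt{\log x})\leq x^{-1/5}$, again for large $x_0$. Any event $F$ satisfies $\KL(\mathbb P_i\,\|\,\mathbb Q_i)\geq\mathbb P_i(F)\log(1/\mathbb Q_i(F))-\log2$. With (\ref{eq:twoKL}) this gives
\[
n\geq\tfrac2{15}\log x-\log2\geq c\log(1+x).
\]

\emph{The second term.} If $N>e^{2\mu}$, then $N>\sigma^2/\eps^2\geq\sigma^2/(\mu\eps)^2$ by hypothesis. So assume that $N\leq e^{2\mu}$. Compare the pixels with $a=1$ and $a=1+6\eps$, both with $\mue=\mu$, and call their exact laws $\mathbb P$ and $\mathbb P'$.

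At most $N$ of the intervals between resets contain a read. Generate the charge in these intervals, in order, from $N$ independent Poisson processes of rate $\mu$ on $[0,1]$. These processes have the same law for both pixels. Let $K^\ast$ be the largest of their totals. For $k>8\mu$ we have $k^2\leq3e^{k/2}\leq3e^{k-4\mu}$, and therefore
\[
\E(K^\ast)^2\leq64\mu^2+3Ne^{(e-1)\mu-4\mu}\leq67\mu^2 .
\]
Given the processes, the seed and the earlier reads, the next read is normal with variance $\sigma^2$ for both pixels, and the two means differ by at most $6\eps K^\ast$. The chain rule and the data processing inequality give
\[
\KL(\mathbb P\,\|\,\mathbb P')\leq18\cdot67\,N\mu^2\eps^2/\sigma^2 .
\]
On the other hand $\mathbb P(F_1)\geq\frac23$ and $\mathbb P'(F_1)\leq\frac13$, so Pinsker's inequality makes the left side at least $\frac29$. Hence $N\geq c\sigma^2/(\mu\eps)^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:coarse}]
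Use packets with $T=1$ and $s^2=\mu$. Take $n\geq2$ of duration one and $n$ of duration zero. The cost is $4n\lceil8\sigma^2/\mu\rceil\leq32n/(1-\zeta_0)$. Let $\bar P$ be the difference of the two sample means and $\hat P$ the difference of the two sample variances. Then $\E\bar P=a\mue\geq\mu/4$ and $\E\hat P=a\,\E\bar P$. Since $\mu\geq1$, each packet has variance at most $C\mu$ and fourth central moment at most $C\mu^2$. It follows that $\Var\bar P\leq C\mu/n$ and $\Var\hat P\leq C\mu^2/n$.

Let $A$ be the point of $[\frac12,2]$ nearest to $\hat P/\max(\bar P,\mu/8)$. By Chebyshev's inequality,
\[
\E(A-a)^2\leq\frac{64}{\mu^2}\E(\hat P-a\bar P)^2+4\Prob(\bar P<\mu/8)\leq\frac Cn .
\]
Now take $n$ to be a sufficiently large multiple of $\lceil w^{-2}\rceil$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:refine}]
Use $T=4/(\mu\delta)$ and $s=1/50$. Take $n=\lceil50\log(802w/(\delta p))\rceil$ packets $W_1,\dots,W_n$ whose durations are independent and uniform on $[0,T]$. Each costs at most $C\sigma^2(1+T)^2$ reads, which gives the stated total.

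Choose a grid of at most $401w/\delta$ points in $[A-w,A+w]\cap[\frac12,2]$ such that every point of this interval is within $\delta/400$ of the grid. Let $A'$ be the smallest grid point $v$ that maximizes
\[
Z(v)=\frac1n\sum_{l=1}^n\cos(2\pi W_l/v).
\]
Suppose that $|A-a|\leq w$. For a grid point $v$ put $d=a/v-1$, so that $|d|\leq4w\leq\frac14$. Since $K$ is an integer, (\ref{eq:packet}) gives
\[
\E Z(v)=\E\cos\bigl(2\pi(Kd+\eta/v)\bigr).
\]
Here $K$ is Poisson with a mean that is uniform on $[0,H]$, where $H=\mue T\in[2/\delta,8/\delta]$, and $\eta$ is independent of $K$.

If $|v-a|>\delta$, then $|d|\geq\delta/2$. The number $z=H(e^{2\pi id}-1)$ has $\Re z\leq0$ and $|z|=2H|\sin\pi d|\geq4H|d|\geq4$. Therefore
\[
\E Z(v)\leq\bigl|\E e^{2\pi iKd}\bigr|=\Bigl|\frac{e^z-1}{z}\Bigr|\leq\frac12 .
\]
For the grid point $v_0$ nearest to $a$ we have $|d|\leq\delta/200$. Also $\E K^2=H/2+H^2/3\leq64/\delta^2$. From $\cos\theta\geq1-\theta^2/2$ we get
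\[
\E Z(v_0)\geq1-2\pi^2\Bigl(\frac{64}{200^2}+\frac4{50^2}\Bigr)>\frac9{10}.
\]
By Hoeffding's inequality and a union bound, $|Z(v)-\E Z(v)|<\frac15$ at every grid point, except with probability at most $802(w/\delta)e^{-n/50}\leq p$. Outside that exceptional event, $Z(v_0)>Z(v)$ whenever $|v-a|>\delta$, so $|A'-a|\leq\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, upper bound]
We analyze the procedure of Section \ref{subsec:procedure}. Its final estimate $A$ is at least $\frac12$, so $|G/g-1|\leq2|A-a|$. Since $\delta_0=\eps/20$, it suffices to prove that $\E(A-a)^2\leq100\delta_0^2$. Note that $R^2=25x/64$.

If $R\leq1$, then Lemma \ref{lem:coarse} gives this accuracy with $C\sigma^2x$ reads. Here $x\leq64/25$, so the cost is at most $C\sigma^2\log(1+x)$.

Now let $R>1$. From $\frac12\leq h\leq\mu$ we have $1/(32\mu)\leq w\leq1/16$. Moreover $\delta_J\leq w$, because either $J=0$ or $\delta_J<1/(32\mu)$. All uses of Lemma \ref{lem:refine} are therefore valid.

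Each run in step 1 costs $C/((1-\zeta_0)w^2)\leq C\sigma^2$ reads, and $L\leq C\log(2R)$. Step 2 costs at most $C\sigma^2\log(2R)$, since $\mu\delta_J\geq1/64$. Together these are at most $C\sigma^2\log(1+x)$. In step 3 we have $\mu\delta_j<1$, so its cost is at most
\[
\sum_{j\geq0}\frac{C\sigma^2(j+1)}{(\mu\delta_j)^2}\leq\frac{C\sigma^2}{\mu^2\eps^2}.
\]
The total is at most $CN^\ast$.

It remains to bound the error. Let $A_1$ be the median from step 1. For $t\geq1$, each run misses $a$ by more than $tw$ with probability at most $1/(16t^2)$. The median can do so only if at least half of the runs do. Thus
\[
\Prob(|A_1-a|>tw)\leq2^L(16t^2)^{-L/2}=(2t)^{-L}.
\]
Integrating this tail, with $L\geq3$, gives
\[
\E\bigl[(A_1-a)^2;\,|A_1-a|>w\bigr]\leq3w^22^{-L}\leq3\delta_0^2 .
\]

Say that step 1 fails if $|A_1-a|>w$, and that a refinement fails if its error exceeds its target $\delta$. Stages $j,j-1,\dots,0$ of step 3 together move the estimate by at most $2\delta_{j+1}$. All the refinements together move it by at most $w+2\delta_J\leq3w$. We split according to the first failure.
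\begin{itemize}
\item If there is none, the final error is at most $\delta_0$.
\item If it is in step 1, the final error is at most $4|A_1-a|$.
\item It is in step 2 with probability at most $1/(2R^2)$, and the final error is then at most $4w$.
\item It is at stage $j$ of step 3 with probability at most $8^{-j-1}$, and the final error is then at most $3\delta_{j+1}$.
\end{itemize}
Adding these contributions,
\[
\E(A-a)^2\leq\Bigl(1+48+8+9\sum_{j\geq0}2^{-j-1}\Bigr)\delta_0^2=66\,\delta_0^2 .\qedhere
\]
\end{proof}

\end{document}
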